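\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\find}{find}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Mp}{\mathcal{M}_+}
\newcommand{\inp}[2]{\langle #1,\, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}

\title{\bf A Direct Proof of the Barrier Function Criterion \\ for Path Disconnectedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-dependent barrier function certifies that a single integrator confined to a compact set cannot travel between two given subsets in a given time. Henrion, Miller and Safey El Din showed that such a function exists whenever the transfer is impossible, and deduced algebraic certificates of path-disconnectedness. Their proof rests on a superposition theorem and an infinite-dimensional Farkas lemma. We give a short proof that uses neither. The barrier is obtained by smoothing the travel time in a slightly enlarged set, a device borrowed from the study of differentiable functions on compact sets. The only tools are the Arzel\`a--Ascoli theorem and one convolution. The proof covers every compact set and every horizon. Its barrier has the form $\lambda t+q(x)$, so the time variable can be removed from the sum-of-squares programs without losing completeness.
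\end{abstract}

\section{Introduction}
\label{sec:introduction}

Consider a compact set $X\subset\R^n$ with two compact subsets $X_0$ and $X_1$. We call $X_0$ and $X_1$ path-disconnected in $X$ when no continuous curve in $X$ begins in $X_0$ and ends in $X_1$. When a curve exists, it is its own certificate, and for semialgebraic sets it can be computed by roadmap algorithms \cite{Canny88}. It is less obvious what should certify the absence of a curve.

Henrion, Miller and Safey El Din \cite{HMS24} answer this with barrier functions \cite{PJ04} for the system $\dot x=u$. Their main result \cite[Theorem 4.1 with Proposition 3.3]{HMS24} is that, for a long enough horizon, three statements are equivalent: the sets are path-disconnected, a Linear Program (LP) in occupation measures is infeasible, and a time-dependent barrier function exists. They pass from measures to paths by Ambrosio's superposition theorem \cite{Amb08,HK14}. They pass from infeasibility to a barrier by a Farkas lemma in locally convex spaces \cite{CK77}, which requires a certain cone to be weak-star closed.

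Related existence theorems have been reached along two routes. One is convex duality over measures, as in Vinter's work on optimal control \cite{Vin93} and in the converse barrier theorem of Prajna and Rantzer \cite{PR05}. The other starts from a reachable set or a value function. Ratschan \cite{Rat18} and Maghenem and Ghanbarpour \cite{MG22} take this route for robustly safe systems. Li et al.\ \cite{LWWWX24} treat finite horizons, using viscosity solutions and a smoothing theorem from \cite{LSW96}. These last three works concern the safety of all trajectories of a system. In the present problem, only trajectories that stay in $X$ count, and $X$ may have empty interior.

Our proof follows the second route, and its central device is not new. Frerick, Loosveldt and Wengenroth \cite[proof of Proposition 3.4]{FLW20} take the geodesic distance in a neighborhood of a compact set, truncate it, mollify it, and apply the Arzel\`a--Ascoli theorem. Their purpose is to establish pointwise Whitney regularity, and they attribute the argument to H\"ormander \cite[Theorem 2.3.9]{Hor90}. Our contribution is to observe that the same steps, applied to the travel time from $X_0$, give a formula for a barrier function. The three statements then imply one another in a cycle whose other links are immediate. No separation theorem, representation of measures by curves, or Hamilton--Jacobi theory is involved.

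Section \ref{sec:preliminaries} fixes notation. Section \ref{sec:connected} states the measure LP and proves a compactness lemma. Section \ref{sec:disconnected} proves the main theorem. The later sections draw consequences: Section \ref{sec:box} eliminates box-constrained controls, Section \ref{sec:sos} recovers the Sum-of-Squares (SOS) results of \cite{HMS24} without the time variable, and Section \ref{sec:example} gives an exact example. Section \ref{sec:conclusion} contains closing remarks, and Appendix \ref{app:poly} passes from smooth to polynomial barriers.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

The Euclidean norm is $\norm{\cdot}$. For $S\subset\R^n$ and $r>0$, we write $S^r$ for the open set of points at distance less than $r$ from $S$. For a compact set $K$, the cone of finite nonnegative Borel measures on $K$ is $\Mp(K)$, and $\inp{g}{\mu}=\int g\,d\mu$. Functions in $C^1(K)$ are continuously differentiable on a neighborhood of $K$. The Lie derivative of $v(t,x)$ along $\dot x=u$ is $\Lie_u v=\partial_t v+u\cdot\nabla_x v$.

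\subsection{Assumptions}

We fix a horizon $0<T<\infty$ and work under two standing assumptions.
\begin{itemize}
\item[A1] $X\subset\R^n$ is compact, and $X_0,X_1$ are closed subsets of $X$.
\item[A2] $U\subset\R^n$ is compact and convex, and $0\in U$.
\end{itemize}
These are the assumptions of \cite{HMS24}, except that $U$ need not be full-dimensional. We put $M=\max_{u\in U}\norm{u}$.

\subsection{Trajectories}

A \emph{trajectory} of duration $\tau\geq0$ is a Lipschitz map $x:[0,\tau]\to\R^n$ with $\dot x(t)\in U$ almost everywhere. It \emph{joins $A$ to $B$ in $S$} if $x(0)\in A$, $x(\tau)\in B$ and $x([0,\tau])\subset S$. A compact convex set contains averages and limits of its points, so a map $x$ is a trajectory exactly when
\begin{equation}
\label{eq:increments}
x(t)-x(s)\in(t-s)U\qquad\text{for all } 0\leq s\leq t\leq\tau .
\end{equation}
By \eqref{eq:increments}, trajectories are $M$-Lipschitz and their uniform limits are trajectories. Trajectories can also be translated and concatenated. Since $0\in U$, they can be prolonged by standing still.

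\section{Path Connectedness}
\label{sec:connected}

\subsection{Time Horizons}

An impossible transfer remains impossible when the sets and the horizon are slightly enlarged.

\begin{lem}
\label{lem:margin}
Suppose that no trajectory of duration $T$ joins $X_0$ to $X_1$ in $X$. Then there is an $r>0$ such that no trajectory of duration at most $T+r$ joins $X_0^r$ to $X_1^r$ in $X^r$.
\end{lem}
\begin{proof}
Otherwise there is such a trajectory $x_k$ for each $r=1/k$, $k\geq1$. Prolong it to $[0,T+1]$ by standing still. The $x_k$ are uniformly bounded and $M$-Lipschitz, so by Arzel\`a--Ascoli a subsequence converges uniformly to a trajectory $x$. Because the three sets are closed, $x$ stays in $X$, $x(0)\in X_0$, and $x(T)=\lim x_k(T+1/k)\in X_1$. The restriction of $x$ to $[0,T]$ contradicts the hypothesis.
\end{proof}

Let $\tau_X(x_0,x_1)$ be the infimum of the durations of trajectories joining $x_0$ to $x_1$ in $X$. As in \cite{HMS24}, let $T_X\in[0,\infty]$ be the supremum of $\tau_X$ over pairs of points that share a connected component of $X$.

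\begin{prop}
\label{prop:horizon}
If $T\geq T_X$, then $X_0$ and $X_1$ are path-disconnected in $X$ if and only if no trajectory of duration $T$ joins them in $X$.
\end{prop}
\begin{proof}
A trajectory is a path. Conversely, the ends of a path in $X$ share a component. For every $r>0$ they are therefore joined in $X$ by a trajectory of duration at most $T+r$, and Lemma \ref{lem:margin} gives a trajectory of duration $T$ from $X_0$ to $X_1$ in $X$.
\end{proof}

\subsection{Path Feasibility}

The measure LP of \cite[(17)]{HMS24}, with its Liouville equation written against test functions, is
\begin{subequations}
\label{eq:meas}
\begin{align}
\find\quad&\mu_0\in\Mp(X_0),\quad\mu_T\in\Mp(X_1),\quad\mu\in\Mp([0,T]\times X\times U)\\
&\mu_0(X_0)=1\\
&\inp{v(T,\cdot)}{\mu_T}=\inp{v(0,\cdot)}{\mu_0}+\inp{\Lie_u v}{\mu}\qquad\forall v\in C^1([0,T]\times X).\label{eq:liouville}
\end{align}
\end{subequations}
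We will never need to analyze the structure of its solutions.

\section{Path Disconnectedness}
\label{sec:disconnected}

\subsection{Construction of the Barrier}

A \emph{barrier function} is a solution of the following LP \cite[(18)]{HMS24}:
\begin{subequations}
\label{eq:barrier}
\begin{align}
\find_{v\in C^1([0,T]\times X)}\quad&v(0,x)\geq1&&\forall x\in X_0\\
&v(T,x)\leq0&&\forall x\in X_1\\
&\Lie_u v(t,x)\geq0&&\forall(t,x,u)\in[0,T]\times X\times U.\label{eq:barrier_lie}
\end{align}
\end{subequations}

\begin{thm}
\label{thm:main}
Under A1 and A2, the following are equivalent for every $T>0$.
\begin{itemize}
\item[(a)] No trajectory of duration $T$ joins $X_0$ to $X_1$ in $X$.
\item[(b)] The barrier LP \eqref{eq:barrier} is feasible.
\item[(c)] The measure LP \eqref{eq:meas} is infeasible.
\end{itemize}
When they hold, there is a barrier of the form $\lambda t+q(x)$ with $\lambda>0$ and $q\in C^\infty(\R^n)$. If $T\geq T_X$, they hold exactly when $X_0$ and $X_1$ are path-disconnected in $X$.
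\end{thm}

\begin{proof}
\emph{(a) implies (b).} Take $r$ from Lemma \ref{lem:margin}. For $z\in\R^n$, define the truncated travel time
\[
f(z)=\inf\Big(\{T+r\}\cup\{\tau\mid\text{a trajectory of duration $\tau$ joins $X_0^r$ to $z$ in $X^r$}\}\Big).
\]
The sets $X_0^r$ and $X^r$ are open, so small translates of these trajectories still start in $X_0^r$ and stay in $X^r$. Hence every set $\{f<c\}$ is open, and the bounded function $f$ is measurable. We have $f=0$ on $X_0^r$, and $f=T+r$ on $X_1^r$ by the choice of $r$. Appending a segment to a trajectory shows that, for $u\in U$ and $h>0$,
\begin{equation}
\label{eq:step}
f(z+hu)\leq f(z)+h\qquad\text{whenever the segment $[z,z+hu]$ lies in $X^r$.}
\end{equation}
(If $f(z)=T+r$, this holds simply because $f\leq T+r$.)

Let $\rho\geq0$ be a smooth function of integral one supported in $\{\norm{y}<r/2\}$, and put
\[
w(x)=\int f(x-y)\,\rho(y)\,dy .
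\]
Then $w\in C^\infty(\R^n)$, $w=0$ on $X_0$, and $w=T+r$ on $X_1$. Let $x\in X$, $u\in U$ and $h\norm{u}<r/2$. Inequality \eqref{eq:step} applies at $z=x-y$ for every $y$ in the support of $\rho$, and integrating it gives $w(x+hu)\leq w(x)+h$. Letting $h\downarrow0$, we obtain $u\cdot\nabla w(x)\leq1$. Therefore
\begin{equation}
\label{eq:formula}
v(t,x)=1+\frac{t-w(x)}{r}
\end{equation}
satisfies $v(0,\cdot)=1$ on $X_0$, $v(T,\cdot)=0$ on $X_1$, and $\Lie_u v=(1-u\cdot\nabla w)/r\geq0$ on $[0,T]\times X\times U$. It is a barrier of the announced form.

\emph{(b) implies (c).} Testing \eqref{eq:liouville} with a barrier $v$ would make its left side at most $0$ and its right side at least $1$.

\emph{(c) implies (a).} Suppose that a trajectory $x$ of duration $T$ joins $X_0$ to $X_1$ in $X$. Let $\mu_0$ and $\mu_T$ be the Dirac masses at $x(0)$ and $x(T)$, and let $\mu$ be the image of Lebesgue measure on $[0,T]$ under $t\mapsto(t,x(t),\dot x(t))$. Then \eqref{eq:liouville} is the fundamental theorem of calculus for the Lipschitz function $v(t,x(t))$, so \eqref{eq:meas} is feasible.

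The last assertion is Proposition \ref{prop:horizon}.
\end{proof}

The equivalence of (b) and (c) is Theorem 4.1 of \cite{HMS24}, and the link between (c) and paths is Proposition 3.3 there. The proof of the main result is thus complete. For computation, one wants a polynomial barrier $\lambda t+p(x)$ with strict inequalities.

\begin{cor}
\label{cor:poly}
If (a)--(c) hold, there are $\lambda>0$ and $p\in\R[x]$ such that
\begin{equation}
\label{eq:strict}
p>1\ \text{ on }X_0,\qquad\lambda T+p<0\ \text{ on }X_1,\qquad\lambda+u\cdot\nabla p>0\ \text{ on }X\times U.
\end{equation}
\end{cor}
The short proof is in Appendix \ref{app:poly}.

\subsection{The Role of Time Dependence}

In the setting of \cite[Section 3.2]{HMS24}, the set $X$ has finitely many connected components. If moreover $T\geq T_X$, even the travel time can be dispensed with. The components are then compact and path-connected, so under (a) none of them meets both $X_0$ and $X_1$. Take a smooth $v(x)$ equal to $1$ near the components that meet $X_0$ and equal to $0$ near the others. Its gradient vanishes on $X$, so it is a barrier.

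This qualifies the claim in \cite[Section 4.2]{HMS24} that barriers must depend on time: a function whose gradient vanishes on a disconnected set need not be constant there. The claim is correct for polynomials when $X_0$ and $X_1$ are nonempty, $X$ has an interior point, and $0$ is interior to $U$. In that case \eqref{eq:barrier_lie} forces the gradient of a time-independent polynomial to vanish on an open set, hence everywhere. Corollary \ref{cor:poly} shows that the single term $\lambda t$ removes this obstruction.

The shortcut does not give Theorem \ref{thm:main} for all horizons. For $X=[0,2]$, $X_0=\{0\}$, $X_1=\{2\}$, $U=[-1,1]$ and $T=1$, the function $1+t-x$ is a barrier, but no function of $x$ alone is one.

\section{Box Model}
\label{sec:box}

When $U$ is a box, the multipliers that eliminate $u$ in \cite[Theorems 5.1 and B.3]{HMS24} can also be written down directly.

\begin{prop}
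\label{prop:box}
Let $U=[-1,1]^n$, and let $v\in C^1([0,T]\times X)$ satisfy \eqref{eq:barrier_lie} strictly. There are continuous functions $\zeta_i^\pm$ such that, on $[0,T]\times X$,
\[
\zeta_i^\pm>0,\qquad\zeta_i^+-\zeta_i^-=\partial_{x_i}v,\qquad\partial_t v-\sum_{i=1}^n(\zeta_i^++\zeta_i^-)>0 .
\]
If $v$ is a polynomial, they can be chosen polynomial, with the middle relation holding identically. If $v=\lambda t+p(x)$, they can also be chosen independent of $t$.
\end{prop}
\begin{proof}
Minimizing $\Lie_u v$ over $u$ and using compactness gives $\delta>0$ with $\partial_t v-\sum_i|\partial_{x_i}v|\geq\delta$ on $[0,T]\times X$. By the Weierstrass theorem, there are polynomials $s_i$ with $|\partial_{x_i}v|<s_i<|\partial_{x_i}v|+\delta/n$ on this set. They can be taken in $\R[x]$ when $\nabla_x v$ does not depend on $t$. Set $\zeta_i^\pm=(s_i\pm\partial_{x_i}v)/2$.
\end{proof}

\section{SOS-based Certification}
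\label{sec:sos}

\subsection{Quadratic Modules}

Let $\K=\{x\mid g_i(x)\geq0,\ h_j(x)=0\}$ be described by finitely many polynomials. We write $\Sigma_{2d}[\K]$ for the set of sums $\sigma_0+\sum_i\sigma_ig_i+\sum_j\theta_jh_j$ in which the $\sigma_i$ are SOS, the $\theta_j$ are polynomials, and each term has degree at most $2d$. The description is \emph{Archimedean} if $R-\norm{x}^2\in\Sigma_{2d}[\K]$ for some $R$ and $d$. For such a description, Putinar's theorem \cite{Put93} states that every polynomial that is strictly positive on $\K$ lies in $\Sigma_{2d}[\K]$ for all large $d$. In this section we add the corresponding assumption of \cite{HMS24}.
\begin{itemize}
\item[A3] Each of $X_0$, $X_1$, $X$ and $U$ is given by an Archimedean description.
\end{itemize}
A product set is described by the constraints of its factors. Adding the relations for $X$ and for $U$ shows that the description of $X\times U$ is Archimedean.

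\subsection{Tightenings without the Time Variable}

The unknowns of the following program are a number $\lambda$ and a polynomial $p\in\R[x]$ of degree at most $2d$:
\begin{subequations}
\label{eq:sos}
\begin{align}
\find_{\lambda,\,p}\quad&p-1\in\Sigma_{2d}[X_0]\\
&-\lambda T-p\in\Sigma_{2d}[X_1]\\
&\lambda+u\cdot\nabla p\in\Sigma_{2d}[X\times U].\label{eq:sos_lie}
\end{align}
\end{subequations}
For $U=[-1,1]^n$, its \emph{box version} has further unknowns $\zeta_i^\pm$ and replaces \eqref{eq:sos_lie} by
\begin{equation}
\label{eq:sos_box}
\zeta_i^\pm\in\Sigma_{2d}[X],\qquad\zeta_i^+-\zeta_i^-=\partial_{x_i}p,\qquad\lambda-\sum_{i=1}^n(\zeta_i^++\zeta_i^-)\in\Sigma_{2d}[X].
\end{equation}

\begin{thm}
\label{thm:sos}
Under A1--A3, program \eqref{eq:sos} is feasible for all large $d$ if and only if (a)--(c) hold. The same is true of the box version when $U=[-1,1]^n$. In particular, the programs are feasible at a finite degree whenever $X_0$ and $X_1$ are path-disconnected in $X$.
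\end{thm}
\begin{proof}
If (a) holds, apply Putinar's theorem to each strict inequality in Corollary \ref{cor:poly}. For the box version, apply it also to those of Proposition \ref{prop:box} with $v=\lambda t+p$. Conversely, any solution makes $\lambda t+p$ a barrier. For the box version, this follows from $u_i(\zeta_i^+-\zeta_i^-)\geq-(\zeta_i^++\zeta_i^-)$ on $X\times U$. Finally, path-disconnectedness implies (a) for every $T$.
\end{proof}

Since $\Sigma_{2d}[\K]\subset\Sigma_{2d}[[0,T]\times\K]$, these solutions also solve the time-dependent programs (27) and (28) of \cite{HMS24}, where we read the sum in (28c) as $\sum_i(\zeta_i^++\zeta_i^-)$. Theorems 6.1 and 6.2 of that paper follow.

\subsection{Computational Complexity}

Removing $t$ lowers the size of the largest Gram matrix in the box version from $\binom{n+1+d}{d}$ to $\binom{n+d}{d}$. For $n=3$ and $d=6$, the size drops from $210$ to $84$. This comparison is at equal degree. Restricting the form of the barrier may raise the degree at which a certificate first appears.

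\section{Example}
\label{sec:example}

Let $X\subset\R$ be defined by $g_1=x^2-\frac12\geq0$ and $g_2=\frac32-x^2\geq0$. Take $X_0=\{x+1=0\}$, $X_1=\{x-1=0\}$, $U=[-1,1]$ and $T=1$, so that $T>T_X=\sqrt{3/2}-\sqrt{1/2}$. Choose
\[
p=x^3-3x,\qquad\lambda=\tfrac32,\qquad\zeta^+=\tfrac32g_1,\qquad\zeta^-=\tfrac32g_2 .
\]
Then $\zeta^+-\zeta^-=p'$ and $\zeta^++\zeta^-=\lambda$, while
\[
p-1=1+(x^2-x-2)(x+1),\qquad-\lambda T-p=\tfrac12-(x^2+x-2)(x-1).
\]
These identities solve the box version with $d=2$, and they certify path-disconnectedness in exact arithmetic.

\section{Conclusion}
\label{sec:conclusion}

The barrier criterion of \cite{HMS24} follows from one compactness lemma and the formula \eqref{eq:formula}. The argument relies on two features of the single integrator: a trajectory can be translated, which allows convolution, and it can stand still, which allows a barrier that is affine in time. Formula \eqref{eq:formula} is an existence proof, and in practice certificates are still found by semidefinite programming. We have not determined how the degree needed in \eqref{eq:sos} compares with that needed for general polynomials in $(t,x)$.

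\appendix
\section{Strict Polynomial Barriers}
\label{app:poly}

We use the Weierstrass theorem with first derivatives \cite[Theorem 1.1.2]{Lla86}: if $q\in C^1(\R^n)$ and $X$ is compact, there are polynomials $p_k$ with $p_k\to q$ and $\nabla p_k\to\nabla q$ uniformly on $X$.

\begin{proof}[Proof of Corollary \ref{cor:poly}]
With $v$ as in \eqref{eq:formula}, write $4v-2+t/T=\lambda t+q(x)$, where $\lambda=4/r+1/T$ and $q$ is smooth. Then $q=2$ on $X_0$, $\lambda T+q=-1$ on $X_1$, and $\lambda+u\cdot\nabla q\geq1/T$ on $X\times U$. Any polynomial $p$ with $|p-q|<1$ and $M\norm{\nabla p-\nabla q}<1/T$ on $X$ satisfies \eqref{eq:strict}.
\end{proof}

\end{document}
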